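# Strongly DR-submodular Maximization: Limits and Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bian, Levy, Krause and Buhmann introduced strong DR-submodularity and showed that it adds a non-negative term to their guarantee for non-monotone maximization. We determine how much this assumption can improve the approximation ratio of any algorithm.

Let the objective be non-negative and $\mu$-strongly DR-submodular with $L$-Lipschitz gradients, and let $\kappa=L/\mu$. For $\kappa\le2$ the objective is concave. For every $\kappa\ge2$, we prove that the optimal ratio is exactly $\kappa/(2\kappa-2)$ over a box and exactly $1/(\kappa-1)$ over general convex sets. Deterministic algorithms approach these ratios with a number of queries independent of the dimension. Exceeding either by a constant takes exponentially many value and gradient queries. Over down-closed convex sets, we show that the optimal ratio lies within $\min\{0.04,(\kappa-2)^2/2\}$ of the ratio for the box.

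## 1 Introduction

The approximability of non-monotone DR-submodular maximization is now known quite precisely. The optimal ratio over a box is $1/2$ [4, 5, 6]. Over general convex sets no constant ratio is possible [7, 8]. Over down-closed convex sets, the guarantees $1/4$ and $1/e$ of Bian et al. [1] have been raised to $2\sqrt3-3\approx0.464$ [2], and $0.471$ is unattainable [3].

These results leave one contribution of [1] unexplored. That paper defines *strong* DR-submodularity and proves that it strengthens the relation between stationary points and the global optimum. The authors offer this as a partial explanation for the performance of their two-phase algorithm. However, the extra term involves distances to the unknown optimum. It does not say which ratios become attainable, or which remain out of reach.

We answer both questions in terms of the condition number. Our contributions are as follows.

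- We construct hard instances that limit every algorithm to $\kappa/(2\kappa-2)$ on a box, and hence on down-closed sets. A second construction gives the limit $1/(\kappa-1)$ on general convex sets.
- We match the limits for boxes and general convex sets at every $\kappa$. One concave relaxation is optimal for general convex sets and, when $\kappa\le4$, for boxes. For boxes with $\kappa\ge4$, we use a double greedy method with shifted marginals.
- For down-closed sets, we come within $0.04$ of the limit at every $\kappa$ and match it to first order as $\kappa\downarrow2$.

### 1.1 Problem Statement

**Notation.** Inequalities between vectors are coordinate-wise, as are the maximum $\vee$, the minimum $\wedge$ and the product $\odot$. We write $v^+=v\vee0$ and $v^-=(-v)^+$. Norms are Euclidean for vectors and spectral for matrices.

Let $\mathcal X=[0,u]\subset\mathbb R^n$ with all $u_i>0$. Let $\mathcal P\subseteq\mathcal X$ be a non-empty compact convex set of diameter $D$. We study
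$$\mathrm{OPT}=f(x^*)=\max_{x\in\mathcal P}f(x).$$
The set $\mathcal P$ is *down-closed* if $0\le y\le x\in\mathcal P$ implies $y\in\mathcal P$. A differentiable function is *DR-submodular* if its gradient is antitone. Such a function is concave along non-negative directions. Our assumptions on $f$ are those of [1].

**Definition 1.** Let $0<\mu\le L$. A function $f:\mathcal X\to\mathbb R_+$ is *admissible* if it is DR-submodular, has $L$-Lipschitz gradients, and is $\mu$-strongly DR-submodular. The last condition means that
$$f(x+v)\le f(x)+\langle\nabla f(x),v\rangle-\tfrac\mu2\|v\|^2$$
whenever $v\in\pm\mathbb R^n_+$ and $x,x+v\in\mathcal X$. The *condition number* is $\kappa=L/\mu$.

An algorithm knows $\mathcal X,\mathcal P,L,\mu$ and may query $(f(x),\nabla f(x))$ at any $x\in\mathcal X$. The *optimal ratio* is the supremum of all $\alpha$ for which a randomized algorithm, using polynomially many queries in $n$, returns a feasible point of expected value at least $\alpha\,\mathrm{OPT}$ on every instance. We denote it by $\rho_{\rm box}(\kappa)$ when $\mathcal P=\mathcal X$, by $\rho_{\rm dc}(\kappa)$ for down-closed $\mathcal P$, and by $\rho_{\rm conv}(\kappa)$ for general $\mathcal P$.

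**Theorem 1.** *All three ratios equal $1$ for $\kappa\le2$. For $\kappa\ge2$,*
$$\rho_{\rm box}(\kappa)=\frac{\kappa}{2(\kappa-1)},\qquad \rho_{\rm conv}(\kappa)=\frac1{\kappa-1},$$
$$0\le\rho_{\rm box}(\kappa)-\rho_{\rm dc}(\kappa)\le\min\Big\{0.04,\ \frac{(\kappa-2)^2}2\Big\}.$$

The table gives sample values, with the earlier results in the last column.

| | $\kappa=2$ | $\kappa=3$ | $\kappa=5$ | $\kappa=11$ | $\mu=0$ |
|---|---|---|---|---|---|
| Box | 1 | 0.75 | 0.625 | 0.55 | 0.5 |
| Down-closed | 1 | 0.716–0.75 | 0.586–0.625 | 0.512–0.55 | 0.464–0.471 |
| General convex | 1 | 0.5 | 0.25 | 0.1 | 0 |

Section 6 discusses earlier work.

## 2 Motivating Examples

**Quadratic objectives.** Consider $\frac12x^\top Hx+h^\top x+c$, where $H$ is symmetric with non-positive entries and negative diagonal. If this function is non-negative on $\mathcal X$, it is admissible with $\mu=\min_i|H_{ii}|$ and $L=\|H\|$. It is for quadratics that [1] appeals to strong DR-submodularity to interpret its experiments.

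**Mean-field inference.** For a log-submodular model, the mean-field objective is a multilinear extension plus a sum of binary entropies. Suppose that the underlying set function is non-negative, and restrict the marginals to $[\delta,1-\delta]$. After a translation, the objective is admissible with $\mu=4$. Its Lipschitz constant is at most that of the multilinear extension's gradient plus $1/(\delta(1-\delta))$.

## 3 Underlying Properties of Strongly DR-submodular Maximization

We first split the objective into two non-negative parts. We then relate stationary points of modified objectives to the optimum of $f$. Appendix A contains the proofs.

### 3.1 A Decomposition and a Concave Relaxation

Define
$$q(x)=\tfrac12\sum_i x_i(u_i-x_i),\qquad g=f-\mu q .$$

**Lemma 1.** *Let $f$ be admissible.*

*(a) For all $x,y\in\mathcal X$ there is a symmetric, entrywise non-negative matrix $A$ with $\|A\|\le L-\mu$ and $\nabla g(x)-\nabla g(y)=A(y-x)$. In particular, $g$ is DR-submodular.*

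*(b) We have $g\ge0$ on $\mathcal X$, and $\mathrm{OPT}\ge\mu D^2/8$.*

*(c) The function $g+(L-\mu)q$ is concave. If $\kappa\le2$, so is $f$.*

From now on $\kappa\ge2$, and we scale $f$ so that $L-\mu=1$. Setting $\lambda=1/(\kappa-1)\in(0,1]$, we have
$$\mu=\lambda,\qquad L=1+\lambda,\qquad f=g+\lambda q,\qquad F:=g+q\ \text{ is concave}.$$
The two exact ratios in Theorem 1 become $(1+\lambda)/2$ and $\lambda$.

### 3.2 Local-Global Relations for Modified Objectives

Following [1, 13], we measure the non-stationarity of $x\in\mathcal P$ for a function $\phi$ by
$$\operatorname{gap}_\phi(x)=\max_{y\in\mathcal P}\langle\nabla\phi(x),y-x\rangle .$$

**Proposition 1 (Local-Global Relations).** *Let $x\in\mathcal P$.*

*(a) For every $\mathcal P$, we have $f(x)\ge\lambda\,\mathrm{OPT}-\operatorname{gap}_F(x)$.*

*(b) If $\mathcal P=\mathcal X$ and $\lambda\ge1/3$, then $f(x)\ge\frac{1+\lambda}2\mathrm{OPT}-\operatorname{gap}_F(x)$.*

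*(c) If $0\in\mathcal P$, then $f(x)\ge\frac{4\lambda^2}{1+3\lambda^2}\mathrm{OPT}-\operatorname{gap}_H(x)$, where $H(y)=f(y)-\frac{1-\lambda^2}{4\lambda}\|y\|^2$.*

**Proof sketch.** Part (a) follows from $\lambda F\le f\le F$. For (b) and (c), we track how $\nabla g$ changes from $x$ to $x\wedge x^*$ and to $x\vee x^*$. These changes bound the advantage of $x^*$ over $x$. They are themselves limited by smoothness and by the non-negativity of $g(0)$ and $g(u)$. A weighted sum of these constraints leaves one scalar inequality per coordinate.

**Remark.** Stationary points of $f$ itself do not attain the ratios in (a) and (b) when $\kappa>2$. On $[0,1]^2$, the function
$$1-x_1^2-(1-x_2)^2+2(\kappa-1)x_1(1-x_2)$$
is admissible with condition number $\kappa$. Its gradient vanishes at $(0,1)$, where its value is $1$. Its value at $(1,0)$ is $2\kappa-3$.

## 4 Algorithms for Strongly DR-submodular Maximization

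Lemma 1(b) gives $LD^2\le8\kappa\,\mathrm{OPT}$, so the usual additive errors become relative errors. The remaining proofs for this section are in Appendix B.

### 4.1 Algorithms Based on the Local-Global Relations

Suppose that $\phi$ has $L'$-Lipschitz gradients and that the starting point has suboptimality $h_0$. Within $K$ iterations, non-convex Frank–Wolfe finds a point with
$$\operatorname{gap}_\phi\le\max\{2h_0,L'D^2\}/\sqrt{K+1}$$
[13, Theorem 1]. For $\phi=F$, and for $\phi=H$ started at $0$, we have $h_0\le\kappa\,\mathrm{OPT}$ and $L'\le\kappa L$. This gives the following.

**Corollary 1.** *Each ratio in Proposition 1 is attained up to $\varepsilon$ with $\operatorname{poly}(\kappa,1/\varepsilon)$ queries and linear maximizations over $\mathcal P$.*

### 4.2 The Shifted Double Greedy Algorithm

For the box, it remains to treat $\lambda\le1/3$. Algorithm 1 moves a lower and an upper point towards each other. It differs from continuous double greedy [10, 11] in the shift $\lambda\tau u$, which it subtracts from both marginals.

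> **Algorithm 1: Shifted Double Greedy**
>
> **Input:** $f$, $u$, $\lambda$, and the number of iterations $K$.
>
> 1. Set $x\leftarrow0$, $y\leftarrow u$ and $\eta\leftarrow1/K$.
> 2. For $\tau=1,1-\eta,\dots,\eta$:
>    - Set $a\leftarrow\nabla f(x)-\lambda\tau u$ and $b\leftarrow-\nabla f(y)-\lambda\tau u$.
>    - Set $p_i\leftarrow a_i^+/(a_i^++b_i^+)$ for each $i$, reading $0/0$ as $1/2$.
>    - Set $x\leftarrow x+\eta\,p\odot u$ and $y\leftarrow y-\eta\,(\mathbf 1-p)\odot u$.
>
> **Output:** $x$, which now equals $y$.

**Theorem 2.** *If $\mathcal P=\mathcal X$ and $\lambda\le1/3$, the output of Algorithm 1 satisfies*
$$f(x)\ge\frac{1+\lambda}2\mathrm{OPT}-\frac{LD^2}K\ge\Big(\frac{1+\lambda}2-\frac{8\kappa}K\Big)\mathrm{OPT}.$$

**Proof sketch.** We use a double greedy potential that gives weight $(1+\lambda)/2$ to the projection of $x^*$ onto $[x,y]$. Individual coordinates can decrease this potential. Those that do have large weighted degree in the matrix of Lemma 1(a). The following inequality shows that the other coordinates make up the loss.

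**Lemma 2.** *Let $A$ be symmetric and entrywise non-negative with $\|A\|\le1$, and let $\sigma_i=(Au)_i/u_i$. Then $\sum_iu_i^2\sigma_i\ln\sigma_i\le0$, where $0\ln0=0$.*

### 4.3 Down-Closed Constraints

Proposition 1(c) covers down-closed sets, but it is effective only for $\kappa$ near $2$. For larger $\kappa$, we combine the concavity of $F$ with the following result.

**Fact 1 (Aggarwal and Du [2, Theorem 4.2 and Lemma 5.2]).** *Let $\alpha_0=2\sqrt3-3$ and $b_0=\sqrt3/2$. Apply the map*
$$h(r)=\begin{cases}1-e^{-r},&0\le r\le1-b_0,\\ r/(b_0+r),&1-b_0<r\le1\end{cases}$$
*coordinate-wise, so that $0\le h(x)\le x$. For every non-negative $C^1$ DR-submodular function $\phi$ on $[0,1]^n$, there is a vector field $G$ such that*
$$\alpha_0\phi(y)\le\phi(h(x))+\alpha_0\langle G(x),y-x\rangle\qquad\text{for all }x,y\in[0,1]^n.$$
*Gradient queries provide an unbiased estimate of $G(x)$ with second moment at most $\operatorname{poly}(n)\max\|\nabla\phi\|^2$.*

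**Theorem 3.** *For down-closed $\mathcal P$, a randomized algorithm with $\operatorname{poly}(n,\kappa,1/\varepsilon)$ queries attains the ratio*
$$\frac{8+9\alpha_0(\kappa-2)}{8+9(\kappa-2)}-\varepsilon .$$

**Proof sketch.** The relaxation $F$ is accurate at $x$ when $q(x)$ is small. When $q(x)$ is large, the point $h(x)$ retains most of it and also has the guarantee of Fact 1 for $g$. Online gradient ascent makes the linear error term in the combined guarantee small on average.

## 5 Hard Instances

Both constructions hide a random direction. At any fixed point, with overwhelming probability, the objective has the same value and gradient as a function that does not depend on this direction. Appendix C contains the proofs.

### 5.1 The Box

**Theorem 4.** *Let $\kappa>2$ and $\varepsilon>0$. For even $n$, attaining the ratio $(1+\lambda)/2+\varepsilon$ on $\mathcal P=[0,1]^n$ requires $e^{\Omega(n)}$ queries.*

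**Proof sketch.** We take $g$ to be a flattened cut function of a hidden bipartition. The best visible value of $f$ is $(1+\lambda)n/8$. The hidden vertex has value almost $n/4$, although $q$ vanishes there.

### 5.2 General Convex Sets

**Theorem 5.** *Let $\kappa>2$ and $\varepsilon>0$. For infinitely many $n$, attaining the ratio $\lambda+\varepsilon$ requires $e^{\Omega(n)}$ queries, even when $\mathcal P$ is the unit cube intersected with two hyperplanes.*

**Proof sketch.** We hide a small directed cut. At visible feasible points $g$ is negligible, so the algorithm collects essentially only $\lambda q$. At the hidden vertex, $g$ is about as large as the maximum of $q$ over $\mathcal P$.

In both theorems, the constant in the exponent depends on $\varepsilon$.

## 6 Related Work

**Non-monotone DR-submodular maximization.** For down-closed sets, the ratio $1/e$ of [1] was improved to $0.385$ [19], $0.401$ [15], $4/9$ [3] and $2\sqrt3-3$ [2]. The best known upper bound is about $0.4704$ [3]. Over general convex subsets of the unit cube, the optimal ratio is $\frac14(1-\min_{x\in\mathcal P}\|x\|_\infty)$ [8]. Our hard instances adapt the cut example of Feige, Mirrokni and Vondrák [6] and the matroid base example of Vondrák [7]. The slowly varying cutoff also comes from [7]. What we add to these constructions is sharp control of the spectral norm of the Hessian.

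**Strong DR-submodularity.** The closest work after [1] is that of Sadeghi and Fazel [9]. For monotone objectives of curvature $c$, they reach the ratio $1-c/e$ in $\lceil\kappa\rceil$ iterations. Thus $\kappa$ governs their running time rather than their ratio. They also use the DR-submodularity of $f+\frac\mu2\|\cdot\|^2$ and the Perron–Frobenius theorem, both of which underlie Lemma 1(a). Mitra, Feldman and Karbasi [16] study sums of DR-submodular and concave functions. We know of no earlier tight ratio in terms of $\kappa$ for the non-monotone problem.

**Algorithmic tools.** Adding a multiple of $q$ to obtain concavity is the αBB relaxation from global optimization [12]. Double greedy and its projected optimum are due to Buchbinder et al. [10]. Lemma 2 is a weighted form of the familiar bound on the spectral radius by a geometric mean of degrees, in the spirit of [17]. Theorem 3 uses the reduction to online linear optimization of [18]. It is the only one of our algorithmic guarantees that relies on [2].

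## 7 Conclusion

We determined the optimal ratio for strongly DR-submodular maximization over boxes and over general convex sets, at every condition number. For the down-closed problem of [1], no algorithm with polynomially many queries can exceed $\kappa/(2\kappa-2)$, and this limit is attained to within $0.04$. The exact value of $\rho_{\rm dc}(\kappa)$ for $\kappa>2$ remains open.

# Appendix

Throughout the appendix, $o=x^*$.

## A Proofs for Properties

### A.1 Proof of Lemma 1

(a) First suppose that $f$ is $C^2$, and let $B(z)=-\nabla^2f(z)-\mu I=-\nabla^2g(z)$. The off-diagonal entries of $B(z)$ are non-negative by DR-submodularity. The diagonal entries are non-negative by strong DR-submodularity along coordinate directions. The largest eigenvalue of $B(z)$ is at most $L-\mu$. Hence, for every $v$,
$$|v^\top B(z)v|\le|v|^\top B(z)|v|\le(L-\mu)\|v\|^2 .$$
Take $A$ to be the average of $B$ along the segment from $x$ to $y$.

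For general $f$ and interior points $x,y$, convolve $f$ with a smooth probability density of small support. This preserves the assumptions near the segment. The allowed matrices form a compact set, so we can pass to a limit as the support shrinks. A second limit covers boundary points.

(b) The function $g$ is concave in each coordinate and equals $f\ge0$ at the vertices of $\mathcal X$. Hence $g\ge0$. Now take $x,y\in\mathcal P$ at distance $D$. Then
$$q\big(\tfrac{x+y}2\big)=\tfrac12\big(q(x)+q(y)\big)+\tfrac18D^2\ge\tfrac18D^2,$$
and $f\ge\mu q$ gives the bound on $\mathrm{OPT}$.

(c) Let $\phi=g+(L-\mu)q$ and $v=y-x$. By (a),
$$\langle\nabla\phi(x)-\nabla\phi(y),v\rangle=v^\top\big(A+(L-\mu)I\big)v\ge0,$$
so $\phi$ is concave. If $\kappa\le2$, then $f=\phi+(2\mu-L)q$ is concave too. ∎

### A.2 Proof of Proposition 1

**Part (a).** Since $g,q\ge0$, we have $\lambda F\le f\le F$. Concavity of $F$ gives
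$$f(x)\ge\lambda F(x)\ge\lambda\big(F(o)-\operatorname{gap}_F(x)\big)\ge\lambda f(o)-\operatorname{gap}_F(x).$$

For the other two parts, set
$$v=o-x,\qquad d=\nabla g(x),\qquad e=\nabla g(x\wedge o)-d,\qquad e'=d-\nabla g(x\vee o).$$
By Lemma 1(a), we have $e,e'\ge0$, $\|e\|\le\|v^-\|$ and $\|e'\|\le\|v^+\|$.

**Claim 1.** *The following inequalities hold:*
$$g(o)\le g(x)+\langle d,v\rangle+\langle e,v^+\rangle,\tag{1}$$
$$0\le g(x)-\langle d,x\rangle-\langle e,x\wedge o\rangle,\tag{2}$$
$$g(o)\le g(x)+\langle d,v\rangle+\langle e',v^-\rangle,\tag{3}$$
$$0\le g(x)+\langle d,u-x\rangle-\langle e',u-x\vee o\rangle.\tag{4}$$

*Proof.* The tangent plane of $g$ at a point bounds $g$ from above at all comparable points. Thus $g(x\wedge o)\le g(x)-\langle d,v^-\rangle$. Combine this with the tangent plane at $x\wedge o$. Evaluating that plane at $o$ gives (1). Evaluating it at $0$ and using $g(0)\ge0$ gives (2).

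Similarly, $g(x\vee o)\le g(x)+\langle d,v^+\rangle$. The tangent plane at $x\vee o$, evaluated at $o$ and at $u$, gives (3) and (4). ∎

For every vector $z$ and every $m>0$, the bounds on $e$ and $e'$ also give
$$\langle e,z\rangle\le m\|v^-\|^2+\frac{\|z^+\|^2}{4m},\qquad\langle e',z\rangle\le m\|v^+\|^2+\frac{\|z^+\|^2}{4m}.\tag{5}$$

**Part (b).** Put
$$w=\frac{1-\lambda}{1+\lambda},\qquad m=\frac\lambda{1+\lambda},\qquad s=x-\frac u2 .$$
Add (1) and (3) with weight $1/2$ each, and (2) and (4) with weight $w/2$ each. Applying (5) yields
$$g(o)\le(1+w)g(x)+\langle d,v-ws\rangle+\frac m2\|v\|^2+\frac{\|(v^+-w(x\wedge o))^+\|^2+\|(v^--w(u-x\vee o))^+\|^2}{8m}.$$

The point $y=(o+wu/2)/(1+w)$ lies in $\mathcal X$, and $v-ws=(1+w)(y-x)$. Since $\nabla F(x)=d-s$,
$$\langle d,v-ws\rangle\le\langle s,v-ws\rangle+(1+w)\operatorname{gap}_F(x).$$
Substituting $g=f-\lambda q$, we obtain
$$f(o)\le(1+w)\big(f(x)+\operatorname{gap}_F(x)\big)+\sum_iR_i,$$
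where $R_i$ collects the remaining terms of coordinate $i$. As $1+w=2/(1+\lambda)$, it suffices to prove $R_i\le0$.

The term $R_i$ is homogeneous of degree two in $(x_i,o_i,u_i)$. It is also unchanged when both $x_i$ and $o_i$ are reflected about $u_i/2$. We therefore drop the index and assume $u=1$ and $0\le v\le1-x$. Using $q(o)=q(x)-sv-v^2/2$,
$$R=s(v-ws)+\frac m2v^2+\frac{((v-wx)^+)^2}{8m}-\lambda sv-\frac\lambda2v^2-\frac{w\lambda}2x(1-x).$$
Multiplying by $1+\lambda$ gives
$$T(v):=(1+\lambda)R=(1-\lambda^2)sv-(1-\lambda)s^2-\frac{\lambda^2}2v^2-\frac{\lambda(1-\lambda)}2x(1-x)+\frac{(1+\lambda)^2}{8\lambda}\big((v-wx)^+\big)^2 .$$

*Case $v\le wx$.* The last term vanishes. If $s\le0$, all the other terms are non-positive. If $s>0$, then
$$x(1-x)=(1-x+2s)(1-x)\ge(v+2s)v.$$
Together with $sv-s^2\le v^2/4$, this gives
$$T(v)\le(1-\lambda)(sv-s^2)-\frac\lambda2v^2\le\frac{1-3\lambda}4v^2\le0 .$$

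*Case $wx\le v\le1-x$.* On this interval $T$ is convex, because $(1+\lambda)^2/(8\lambda)\ge1/2\ge\lambda^2/2$. The left endpoint is covered by the first case. At the right endpoint,
$$v=\tfrac12-s,\qquad(1+\lambda)(v-wx)=\lambda-2s,\qquad x(1-x)=\tfrac14-s^2.$$
The constant and linear terms in $s$ cancel, leaving
$$T(1-x)=\frac{(3\lambda-1)(\lambda-1)}{2\lambda}\,s^2\le0 .$$
This proves (b).

**Part (c).** Now put
$$\alpha=\frac{4\lambda^2}{1+3\lambda^2},\qquad w=\frac1\alpha-1,\qquad m=\frac1{2\lambda\alpha},\qquad y=\frac x\alpha .$$
Add $w$ times (2) to (1). The positive part of $v^+-w(x\wedge o)$ is $(o-y)^+$, so (5) gives
$$g(o)\le\frac{g(x)}\alpha+\langle d,o-y\rangle+m\|v^-\|^2+\frac{\|(o-y)^+\|^2}{4m}.$$

We have $d=\nabla H(x)-\frac\lambda2u+\frac12(\lambda+\frac1\lambda)x$. Since $\alpha o\in\mathcal P$, we also have $\langle\nabla H(x),o-y\rangle\le\operatorname{gap}_H(x)/\alpha$. Substitute these and $g=f-\lambda q$. The terms containing $u$ cancel, and
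$$f(o)\le\frac{f(x)+\operatorname{gap}_H(x)}\alpha+\frac12\sum_iR_i,$$
where, with the index dropped,
$$R=\lambda o(x-o)+\frac{x(o-y)}\lambda+\frac{((x-o)^+)^2}{\lambda\alpha}+\lambda\alpha\big((o-y)^+\big)^2 .$$

There are three cases.

- If $o\le x$, then $R=o(x-o)\big(\lambda-\frac1{\lambda\alpha}\big)-\frac{(1-\alpha)ox}{\lambda\alpha}\le0$.
- If $x\le o\le y$, the first two terms are non-positive and the others vanish.
- If $o=y+r$ with $r\ge0$, the identity $\alpha/\lambda+3\lambda\alpha=4\lambda$ gives $R=-\lambda(1-\alpha)(y-r)^2\le0$.

This proves (c). ∎

## B Proofs for Algorithms

### B.1 Proof of Lemma 2

Let $z_i=u_i\sqrt{\sigma_i}$, so that $\|z\|^2=\sum_{i,j}A_{ij}u_iu_j$. Whenever $A_{ij}>0$, both $\sigma_i$ and $\sigma_j$ are positive. Summing over these pairs and using $t\ge1+\ln t$,
$$\|z\|^2\ge z^\top Az\ge\sum_{i,j}A_{ij}u_iu_j\Big(1+\tfrac12\ln\sigma_i+\tfrac12\ln\sigma_j\Big)=\|z\|^2+\sum_iu_i^2\sigma_i\ln\sigma_i .$$
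The lemma follows. ∎

### B.2 Proof of Theorem 2

At the start of each iteration, $y-x=\tau u$. Define
$$z=(o\vee x)\wedge y,\qquad\Phi=\frac{1-\lambda}4\big(f(x)+f(y)\big)+\frac{1+\lambda}2f(z).$$
Initially $\Phi\ge\frac{1+\lambda}2\mathrm{OPT}$, and at the end $\Phi$ equals the value of the output. Since $D=\|u\|$, it suffices to show that each iteration decreases $\Phi$ by at most $L\eta^2\|u\|^2$.

Fix an iteration, and let $\Delta x,\Delta y,\Delta z$ be the three displacements. Let $A$ be the matrix of Lemma 1(a) for $x$ and $y$, and set $\sigma_i=(Au)_i/u_i$. Then $\nabla f(x)-\nabla f(y)=\tau(A+\lambda I)u$, so
$$a_i+b_i=\tau u_i(\sigma_i-\lambda).$$

*The gain at $x$ and $y$.* The choice of $p_i$ ensures $(p_i-\frac12)(a_i-b_i)\ge0$. Hence
$$\langle\nabla f(x),\Delta x\rangle+\langle\nabla f(y),\Delta y\rangle=\eta\sum_iu_i\big(p_ia_i+(1-p_i)b_i+\lambda\tau u_i\big)\ge\frac{\eta\tau}2\sum_iu_i^2(\sigma_i+\lambda).\tag{6}$$

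*The loss at $z$.* Suppose that $\Delta z_i>0$. Then the new $z_i$ equals the new $x_i$. Therefore $\Delta z_i\le\eta p_iu_i$ and $y_i-z_i\ge(\tau-\eta)u_i$. As $z\le y$, Lemma 1(a) gives
$$\partial_if(z)\ge\partial_if(y)+\lambda(y_i-z_i)\ge-b_i-\lambda\eta u_i .$$
It follows that
$$\partial_if(z)\Delta z_i\ge-\eta u_ip_ib_i^+-\lambda\eta^2u_i^2 .$$
If $\Delta z_i<0$, the same argument with $z\ge x$ gives this bound with $(1-p_i)a_i^+$ in place of $p_ib_i^+$.

These two quantities vanish unless $a_i,b_i>0$, in which case both equal $a_ib_i/(a_i+b_i)$. So both are at most $(a_i+b_i)^+/4$. Summing over $i$,
$$\langle\nabla f(z),\Delta z\rangle\ge-\frac{\eta\tau}4\sum_iu_i^2(\sigma_i-\lambda)^+-\lambda\eta^2\|u\|^2.\tag{7}$$

*The balance.* Each displacement has norm at most $\eta\|u\|$, and $\lambda\le L/2$. By smoothness, (6) and (7),
$$\Delta\Phi\ge\frac{\eta\tau}8\sum_iu_i^2\psi(\sigma_i)-L\eta^2\|u\|^2,$$
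where
$$\psi(\sigma)=(1-\lambda)(\sigma+\lambda)-(1+\lambda)(\sigma-\lambda)^+=\min\big\{(1-\lambda)(\sigma+\lambda),\ 2\lambda(1-\sigma)\big\}.$$

The concave function $-\sigma\ln\sigma$ lies below its tangents $1-\sigma$ and $\sigma+e^{-2}$. Since $\lambda\le1/3$, we have $2\lambda\le1-\lambda$ and $2e^{-2}\le1-\lambda$. Thus
$$2\lambda(\sigma+e^{-2})\le(1-\lambda)(\sigma+\lambda).$$
Both terms in the minimum are therefore at least $-2\lambda\sigma\ln\sigma$. Lemma 2 now gives $\sum_iu_i^2\psi(\sigma_i)\ge0$, as required. ∎

### B.3 Proof of Theorem 3

*Preprocessing.* Replace $u_i$ by $\max_{x\in\mathcal P}x_i$, and delete any coordinate where this is zero. The restriction of $f$ is still admissible. Define $q,g,F$ for the new box.

By down-closedness, $0$ and every $u_i\mathbf e_i$ are feasible, where $\mathbf e_i$ is a standard basis vector. In particular $u_i\le D$. Concavity and smoothness along the segment between these two points give
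$$-\mathrm{OPT}\le u_i\partial_if(0)\le\mathrm{OPT}+Lu_i^2/2 .$$
By Lemma 1(b), the computable number
$$M=\max_iu_i|\partial_if(0)|+2L\|u\|^2$$
is therefore $O(n\kappa)\,\mathrm{OPT}$.

Now rescale the box to $[0,1]^n$. The function $g$ remains non-negative and DR-submodular, and $F$ remains concave. All their partial derivatives are at most $M$ in absolute value. In the new coordinates, $q(x)=\frac12\sum_iu_i^2x_i(1-x_i)$.

**Claim 2.** *With $c=8/9$, we have $q(h(x))\ge c\,q(x)$.*

*Proof.* It suffices to show $h(r)(1-h(r))\ge cr(1-r)$. For $r\le1-b_0<2/9$, use $e^{-r}\ge1-r$ and $1-e^{-r}\ge r(1-r/2)\ge cr$. For larger $r$, we have $h(r)(1-h(r))=b_0r/(b_0+r)^2$. The AM–GM inequality gives
$$(b_0+r)^2(1-r)\le\tfrac4{27}(1+b_0)^3<0.97<b_0/c,$$
which proves the claim. ∎

*The combined inequality.* Let $G$ be the field of Fact 1 for $g$, and put
$$W(x)=c\lambda\nabla F(x)+(1-\lambda)\alpha_0G(x).$$
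Concavity of $F$ and Fact 1 imply
$$c\lambda F(o)+(1-\lambda)\alpha_0g(o)\le c\lambda F(x)+(1-\lambda)g(h(x))+\langle W(x),o-x\rangle .$$
Since $\alpha_0\le c$, the left side is at least $(c\lambda+(1-\lambda)\alpha_0)f(o)$. On the right, write $F=f+(1-\lambda)q$ and apply Claim 2. This gives
$$\big(c\lambda+(1-\lambda)\alpha_0\big)f(o)\le c\lambda f(x)+(1-\lambda)f(h(x))+\langle W(x),o-x\rangle.\tag{8}$$

*The algorithm.* Run $K$ steps of projected online gradient ascent on $\mathcal P$, using unbiased estimates of $W(x^{(k)})$. The standard regret bound [14], taken in expectation, gives
$$\mathbb E\,\frac1K\sum_k\langle W(x^{(k)}),o-x^{(k)}\rangle\le\frac{\operatorname{poly}(n)\,M}{\sqrt K}.$$
Return the best of the points $x^{(k)}$ and $h(x^{(k)})$, all of which are feasible. Average (8) over $k$ and divide by $c\lambda+1-\lambda$. Since $(1-\lambda)/\lambda=\kappa-2$, this yields the stated ratio with $K=\operatorname{poly}(n,\kappa,1/\varepsilon)$. ∎

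## C Proofs for Hard Instances

Both constructions use the unit cube and have the form $f=g+\lambda q$. In each, $g\ge0$ has a Lipschitz gradient. Its Hessian is entrywise non-positive with norm at most $1$ almost everywhere. Such an $f$ is admissible with $\mu=\lambda$ and $L=1+\lambda$, so its condition number is $\kappa$.

**Lemma 3.** *Let $f_0$ and a finite random family $(f_s)$ be admissible on the same feasible set $\mathcal P$, with positive optima. Suppose that:*

- *$\max_{\mathcal P}f_0\le\gamma\max_{\mathcal P}f_s$ for every $s$;*
- *at each fixed $x\in\mathcal X$, the functions $f_s$ and $f_0$ have the same value and gradient with probability at least $1-p$.*

*Then every algorithm making at most $Q$ queries has expected ratio at most $\gamma+(Q+1)p$ on some $f_s$.*

*Proof.* Fix the algorithm's random bits and run it on $f_0$. This determines its queries and its output. With probability at least $1-(Q+1)p$, the function $f_s$ agrees with $f_0$ in value and gradient at all these points. The run on $f_s$ is then identical, and its ratio is at most $\gamma$. Otherwise its ratio is at most $1$. Average over the random bits and over $s$. ∎

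### C.1 Proof of Theorem 4

Choose $s_1,\dots,s_{n/2}\in\{\pm1\}$ independently and uniformly, and set $s_{j+n/2}=-s_j$. Fix a small $\delta>0$. Define
$$m=\tfrac1n\big\langle\mathbf 1,x-\tfrac12\mathbf 1\big\rangle,\qquad t=\tfrac1n\langle s,x\rangle,$$
$$g_0=\frac n2\Big(\frac14-m^2\Big),\qquad g_s=g_0+\frac n2\big((|t|-\delta)^+\big)^2 .$$

*Admissibility.* Both functions are non-negative and have Lipschitz gradients. Away from $|t|=\delta$, each Hessian is either $-\mathbf 1\mathbf 1^\top/n$ or $(ss^\top-\mathbf 1\mathbf 1^\top)/n$. These matrices are entrywise non-positive. Since $s\perp\mathbf 1$, they have norm $1$.

*The gap.* We have $f_0\le(1+\lambda)n/8$ everywhere. At $x=(\mathbf 1+s)/2$, we have $m=0$ and $t=1/2$, so $f_s(x)\ge(1-2\delta)n/4$.

*Concentration.* For fixed $x$,
$$nt=\sum_{j\le n/2}s_j(x_j-x_{j+n/2}).$$
Hoeffding's inequality gives $\Pr(|t|>\delta)\le2e^{-\delta^2n}$.

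Lemma 3 therefore applies with
$$\gamma=\frac{1+\lambda}{2(1-2\delta)},\qquad p=2e^{-\delta^2n}.$$
Choose $\delta$ so that $\gamma\le(1+\lambda)/2+\varepsilon/2$. The claimed ratio then requires $Q+1\ge\varepsilon/(2p)$. ∎

### C.2 Proof of Theorem 5

Fix an integer $k\ge2$ and let $r=1/k$. Let $N$ be a multiple of $k$, and put $n=2N$. Split $\{1,\dots,N\}$ into $rN$ blocks of size $k$. Form $S$ by choosing one element from each block, independently and uniformly. The vector
$$\xi=\frac{\mathbf 1_S-r\mathbf 1}{\sqrt{r(1-r)}}$$
satisfies $\xi\perp\mathbf 1$, $\|\xi\|^2=N$ and $-1\le\xi_i\xi_j\le1/r$.

Write $x=(a,b)\in[0,1]^N\times[0,1]^N$ and $c=\mathbf 1-b$. Define
$$m_a=\frac{\langle\mathbf 1,a\rangle}N,\quad m_c=\frac{\langle\mathbf 1,c\rangle}N,\quad t_a=\frac{\langle\xi,a\rangle}N,\quad t_c=\frac{\langle\xi,c\rangle}N,\quad t=(t_a,t_c).$$
The feasible set is $\mathcal P=\{x\in[0,1]^n:m_a=m_c=r\}$, which does not depend on $S$.

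Choose $\delta=\delta(r)>0$ and a smooth function $\chi:[0,\infty)\to[0,1]$ such that
$$\chi=0\text{ on }[0,\delta],\qquad\chi=1\text{ on }[\sqrt r,\infty),\qquad|R\chi'(R)|,\ |R^2\chi''(R)|\le r^3/3 .$$
For example, let $\chi_0$ be a smooth step from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$. Then $\chi(R)=\chi_0(1+\theta\ln(R/\sqrt r))$ works for sufficiently small $\theta>0$. Set
$$g_S=\frac N{1+3r^2}\Big[m_am_c+\chi(\|t\|)\,t_at_c+\frac{r^2}2\big(1-(m_a-m_c)^2\big)\Big].$$
Let $g_0$ be the same expression with $\chi\equiv0$. The next two checks apply to both functions.

*Non-negativity.* The first two terms in the bracket sum to
$$N^{-2}\sum_{i,j}(1+\chi\,\xi_i\xi_j)\,a_ic_j\ge0,$$
and the third term is non-negative.

*The Hessian.* As a function of $t$, the product $\chi(\|t\|)t_at_c$ has Hessian
$$\chi\begin{pmatrix}0&1\\1&0\end{pmatrix}+E.$$
With $R=\|t\|$, the product rule gives
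$$\|E\|\le2R|\chi'|+\tfrac12R^2\max\{|\chi''|,|\chi'|/R\}\le r^3 .$$
Hence, in the variables $(a,b)$,
$$(1+3r^2)\nabla^2g_S=-\begin{pmatrix}0&B\\B&0\end{pmatrix}+\frac1N\Xi E\,\Xi^\top-\frac{r^2}NJ .$$
Here $J$ is the $2N\times2N$ all-ones matrix, and
$$B=\frac{\mathbf 1\mathbf 1^\top+\chi\,\xi\xi^\top}N,\qquad\Xi=\begin{pmatrix}\xi&0\\0&-\xi\end{pmatrix}.$$

The matrix $B$ is entrywise non-negative and has norm $1$. The middle term has norm at most $r^3$, and its entries are at most $r^2/N$ in absolute value. So the sum is entrywise non-positive, with norm at most $1+r^3+2r^2\le1+3r^2$. This proves admissibility.

*The gap.* On $\mathcal P$ we have $q\le\frac12\sum_i(a_i+c_i)=rN$. Therefore
$$\max_{\mathcal P}f_0\le rN\big(\lambda+\tfrac32r\big).$$
At the feasible point $a=c=\mathbf 1_S$, we have $t_a=t_c=\sqrt{r(1-r)}$, so $\chi=1$. Therefore
$$\max_{\mathcal P}f_S\ge\frac{rN}{1+3r^2}.$$

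*Concentration.* For fixed $a$, the quantity $N\sqrt{r(1-r)}\,t_a$ is a sum of $rN$ independent centered variables, each with range at most $1$. Hoeffding's inequality gives
$$\Pr(|t_a|>\delta/2)\le2e^{-\delta^2N/4},$$
and the same bound holds for $t_c$. Outside these two events, $f_S$ and $f_0$ have the same value and gradient.

Lemma 3 applies with
$$\gamma=(1+3r^2)\big(\lambda+\tfrac32r\big),\qquad p=4e^{-\delta^2N/4}.$$
Choosing $k$ so that $\gamma\le\lambda+\varepsilon/2$ completes the proof. ∎

## D Proof of Theorem 1

If $\kappa\le2$, the function $f$ is also admissible with $L=2\mu$. Corollary 1 with $\lambda=1$ then gives ratio $1-\varepsilon$ on every convex set.

Let $\kappa>2$. For general convex sets, Proposition 1(a) and Corollary 1 match Theorem 5. For boxes, Proposition 1(b) and Corollary 1 cover $\kappa\le4$, and Theorem 2 covers $\kappa\ge4$. Both match Theorem 4. A box is down-closed, so $\rho_{\rm dc}\le\rho_{\rm box}$.

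It remains to bound the difference. Put $t=\kappa-2$, so that $\rho_{\rm box}=1-t/(2+2t)$. Proposition 1(c) and Corollary 1 give
$$\rho_{\rm dc}\ge\frac1{1+t/2+t^2/4}\ge1-\frac t2\ge\rho_{\rm box}-\frac{t^2}2 .$$

Since $1-\alpha_0<0.536$, Theorem 3 gives
$$1-\rho_{\rm dc}\le\frac{0.536\,t}{t+8/9}<\frac{0.04+0.54\,t}{1+t}=1-\rho_{\rm box}+0.04 .$$
After clearing denominators, the strict inequality reads $0.004t^2-0.016t+8/225>0$. This holds because the quadratic has negative discriminant. ∎
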